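\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\cone}[1]{\mathcal{C}^{(#1)}}
\newcommand{\Tay}{\mathsf{T}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Sharp Worst-Case Gaps of SOS Relaxations\\
for One-Layer ReLU Network Verification with an Input-Sharing Graph\\
of Bounded Pathwidth or Tree-Partition Width}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract:}
Azuma, Kim, and Yamashita studied order-$2$ sums-of-squares (SOS) relaxations for one-layer ReLU networks over a box when the input-sharing graph is a matching with regular rank-one edges. They left open forests, cycles, higher shared rank, and higher orders. In this work, we determine the worst-case gap at every order $\omega\ge2$ over all one-layer networks on a box whose input-sharing graph has tree-partition width or pathwidth at most $w$. Relative to the path norm of the undecided units, this gap is $\Theta(\min\{1,w/\omega\})$, with absolute constants. In particular, it is $\Theta(1/\omega)$ for forests. The lower bound uses only regular rank-one edges. It holds for the dense relaxation, even after all products of constraints and the convex hulls of all groups of $\omega$ units are added. To prove it, we compose the knapsack and parity pseudo-expectations so that their degrees multiply. The upper bound holds for the block-sparse relaxation, whatever the number of units, the fan-in, and the shared ranks. For treewidth $w$ and maximum degree $\Delta$, we obtain it with an extra factor $\log(\Delta+2)$.

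\medskip
\noindent{\bf Keywords:} ReLU network verification; sums of squares; degree lower bound; input-sharing graph; pathwidth.\\
{\bf Mathematics Subject Classification:} 90C22; 90C23; 68Q17; 68T07.\par}

\section{Introduction}

A neural network verifier must return a bound that holds for every admissible input, and the bound is useful only if it is close to the true maximum. Such bounds come from linear relaxations of single units \cite{Anderson,Salman}, convex hulls of small groups of units \cite{Singh}, semidefinite relaxations \cite{RSL,Zhang}, and the SOS hierarchy \cite{Lasserre,Newton}. The order $\omega$ of the hierarchy can be raised until any given accuracy is reached. We ask how far it must be raised when the units interact sparsely.

We consider one hidden layer and a box of inputs. Once the units of constant sign are eliminated and the box is rescaled, the problem is
\begin{equation}\label{eq:problem}
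\gamma^*:=\max\Bigl\{\sum_j c_jx_j+d^\top u+d_0\ \Big|\ u\in[-1,1]^n,\ x=\relu(Wu+b)\Bigr\}.
\end{equation}
We measure gaps against the \emph{path norm} \cite{NTS} of the remaining units,
\[
\Lambda:=\sum_{j,k}|c_j|\,|W_{jk}|.
\]
This is the natural scale, because interval arithmetic already has gap at most $2\Lambda$.

Our starting point is the work of Azuma, Kim, and Yamashita \cite{AKY}, which builds on \cite{AKY0}. They join two units when they read a common input, and call the result the input-sharing graph $H$. Their main theorem asserts order-$2$ tightness when $H$ is a matching, its edges are regular rank-one, and the objective is compatible with the edges. They ask what happens for forests, cycles, higher shared rank, and higher orders.

We answer in terms of the worst-case gap. Let $\gamma^{(\omega)}$ be the order-$\omega$ bound. For all $w\ge1$ and $\omega\ge2$,
\begin{equation}\label{eq:headline}
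\sup\frac{\gamma^{(\omega)}-\gamma^*}{\Lambda}=\Theta\Bigl(\min\Bigl\{1,\frac w\omega\Bigr\}\Bigr),
\end{equation}
where the supremum is over all problems \eqref{eq:problem} with $\Lambda>0$ whose graph has tree-partition width at most $w$. Forests are the case $w=1$. The same formula holds for pathwidth.

For binary problems of treewidth $w$, an order $O(w)$ is exact \cite{WJ}. By \eqref{eq:headline}, ReLU verification behaves differently: a small relative gap $\varepsilon$ costs order $\Theta(w/\varepsilon)$ in the worst case. The closest earlier lower bounds are Grigoriev's for knapsack \cite{GriKnap} and the Grigoriev--Schoenebeck bound for parity equations \cite{GriPar,Sch}. Encoded as networks, they give the orders $\Omega(1/\varepsilon)$ and $\Omega(w)$, respectively. Our construction attains their product.

Known convergence rates do not imply the upper bound in \eqref{eq:headline}. The rate $O(\log^4\omega/\omega^2)$ announced in \cite{Optimal} has a constant that depends on the instance. The sparse rates of Korda, Magron, and R\'ios-Zertuche \cite{KMR} deteriorate with the number and size of the variable cliques, and here the inputs of each unit form a clique of unrestricted size. Bienstock and Mu\~noz \cite{BM} handle large degrees by introducing partial sums, as we do, but they construct a different, discretized linear program.

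Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We construct networks with $O(w+\omega)$ units and relative gap $\Omega(\min\{1,w/\omega\})$. All their edges are regular rank-one, and at most $w$ vertices cover them. The gap survives products of constraints and exact hulls of $\omega$ units.
\item We prove the matching upper bound for the block-sparse relaxation when the tree-partition width or pathwidth is at most $w$. No rank, regularity, or objective condition is needed.
\item For forests, we show that overlapping one-unit blocks already attain the optimal rate $1/\omega$.
\item For treewidth $w$ and maximum degree $\Delta$, we prove the relative bound $O(w\log(\Delta+2)/\omega)$.
\end{enumerate}

Section~\ref{sec:form} defines the relaxations and states the results we import. Section~\ref{sec:graph} turns graph decompositions into binary trees on the inputs. Section~\ref{sec:upper} assembles certificates along these trees. Section~\ref{sec:lower} gives the constructions and the main theorem, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} works out a six-unit example.

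\section{Problem Formulation and SOS Relaxations}\label{sec:form}

\subsection{Semialgebraic formulation of the reduced problem}

Every one-layer problem over a box with nonempty interior can be written as \eqref{eq:problem}. Conversely, one always-active unit realizes any affine term $d^\top u+d_0$. We write $F(u,x)$ for the objective and put
\[
v_j:=\sum_kW_{jk}u_k+b_j,\qquad S_j:=\{k\mid W_{jk}\ne0\},\qquad R_j:=\sum_k|W_{jk}|.
\]
Unit $j$ \emph{reads} the inputs in $S_j$. All remaining units are undecided, that is,
\[
\underline v_j:=b_j-R_j<0<\overline v_j:=b_j+R_j.
\]
An input that no unit reads adds $|d_k|$ to every value below, so we discard it. The feasible set $K$ is described by the nonnegativity of the \emph{generators}
\begin{equation}\label{eq:gens}
1+u_k,\qquad 1-u_k,\qquad x_j,\qquad x_j-v_j
\end{equation}
and by the equations $x_j(x_j-v_j)=0$. Keeping $v_j$ as a variable with its affine equation, as in \cite{AKY}, gives the same bounds.

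\subsection{Dense, block-sparse, and strengthened certificates}

Let $\cone\omega$ consist of all sums of terms
\[
P^2,\qquad P^2g,\qquad P\,x_j(x_j-v_j),
\]
each of degree at most $2\omega$, where $P$ is a polynomial and $g$ is a generator. The dense bound is
\[
\gamma^{(\omega)}:=\inf\{\gamma\mid\gamma-F\in\cone\omega\}.
\]
We use three variants.
\begin{itemize}
\item In the block-sparse bound $\gamma^{(\omega)}_{\rm sp}$ of \cite{AKY}, each term uses only the variables of one connected component of $H$.
\item In $\gamma^{(\omega)}_{\rm one}$, each term uses only the variables $(u_{S_j},x_j)$ of one unit.
\item In the strengthened dense bound $\gamma^{(\omega)}_+$, the factor $g$ may be any product of generators. It may also be any affine function that is nonnegative on $K$ and involves at most $\omega$ of the variables $x_j$, together with any number of inputs.
\end{itemize}
For $\omega\ge2$, the last variant includes the exact hull of every two-unit edge block. Clearly
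\begin{equation}\label{eq:chain}
\gamma^*\le\gamma_+^{(\omega)}\le\gamma^{(\omega)}\le\gamma_{\rm sp}^{(\omega)}\le\gamma_{\rm one}^{(\omega)}.
\end{equation}

\subsection{Known results used in the analysis}

The degree of a function on $\{\pm1\}^n$ is the degree of its multilinear representation. A \emph{pseudo-expectation of level $D$} is a linear functional $L$ on these functions with $L(1)=1$ and $L(P^2)\ge0$ whenever $\deg P\le D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
L(P^2)=0\ \Longrightarrow\ L(PP')=0\qquad(\deg P,\deg P'\le D).
\end{equation}
Besides Farkas' lemma, we import two results.
\begin{enumerate}[label=\textbf{(K\arabic*)},leftmargin=12mm]
\item \textbf{Markov--Luk\'acs theorem} (see \cite{PR}). A univariate polynomial of degree at most $2D+1$ that is nonnegative on $[a,a']$, with $a<a'$, equals $(t-a)\Sigma_1+(a'-t)\Sigma_2$ for SOS polynomials $\Sigma_1,\Sigma_2$ of degree at most $2D$.
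\item \textbf{Parity lower bound} \cite{GriPar,Sch}. There are $\alpha>0$ and positive integers $\beta,N_0$ such that, for each $N\ge N_0$, some system
\[
\prod_{i\in X_\ell}y_i=(-1)^{\epsilon_\ell}\qquad(\ell=1,\dots,\beta N;\ \ |X_\ell|=3;\ \ \epsilon_\ell\in\{0,1\})
\]
has the following two properties. Every $y\in\{\pm1\}^N$ violates at least one third of the equations. A pseudo-expectation $L_0$ of level $\alpha N$ satisfies $L_0(\prod_{i\in X_\ell}y_i)=(-1)^{\epsilon_\ell}$ for all $\ell$.
\end{enumerate}
We enlarge $N_0$ so that $\alpha N_0\ge6$.

\begin{remark}
We do not use the tightness statements of \cite{AKY}. The one-unit box statement on which they rest needs a restriction when the objective depends on $u$, as a standard complementarity example shows (compare \cite{SS}). For $x=\relu(u_1-u_2)$, the function $1+u_1-x$ is nonnegative on $K$ and vanishes at $(u_1,u_2,x)=(-1,-1,0)$. Its $x$-derivative is $-1$, whereas every term of a certificate would have a nonnegative $x$-derivative at that point.
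\end{remark}

\section{The Input-Sharing Graph, Its Width, and Merge Trees}\label{sec:graph}

\subsection{Regular rank-one edges and width parameters}

\begin{definition}[input-sharing graph and regular rank-one edges \cite{AKY}]
The vertices of $H$ are the units, and $e=\{i,j\}$ is an edge if $S_e:=S_i\cap S_j\neq\emptyset$. The edge is \emph{regular rank-one} if rows $i$ and $j$ of $W$ are proportional on $S_e$ and
\begin{equation}\label{eq:regular}
|b_h|+\sum_{k\in S_e}|W_{hk}|<\sum_{k\in S_h\setminus S_e}|W_{hk}|\qquad(h=i,j).
\end{equation}
\end{definition}

These are conditions (M3a) and (M3b) of \cite{AKY}, written for the box $[-1,1]^n$.

A \emph{tree decomposition} assigns a bag of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The minimum width is the \emph{treewidth}, or the \emph{pathwidth} if the tree must be a path.

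A \emph{tree-partition} divides the vertices into parts indexed by a tree, so that every edge lies within a part or joins adjacent parts. The \emph{tree-partition width} is the least possible size of the largest part.

Forests have tree-partition width $1$, and cycles have pathwidth $2$. A one-dimensional convolutional layer with kernel length $l$, $l'$ output channels, and no wraparound has pathwidth less than $ll'$.

\subsection{Merge trees}

Our certificates compute each pre-activation by adding partial sums. A merge tree fixes the order of these additions.

\begin{definition}[merge tree]
A \emph{merge tree} $T$ is a rooted binary tree whose leaves are the inputs. We denote the children of an internal node $t$ by $t_1,t_2$, and the set of leaves below $t$ by $I_t$. Put
\[
s_{jt}(u):=\sum_{k\in I_t}W_{jk}u_k,\qquad r_{jt}:=\sum_{k\in I_t}|W_{jk}|.
\]
For a leaf $k$, let $O_k$ be the set of units reading $k$. For an internal node $t$, let $O_t$ be the set of units that read inputs both inside and outside $I_t$. The \emph{width} and \emph{cost} of $T$ are
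\[
\wid(T):=\max_t|O_t|,\qquad M(T):=\sum_j|c_j|\sum_{t\text{ internal}}\min\{r_{jt_1},r_{jt_2}\}.
\]
We call $T$ \emph{local} if, for each internal $t$, a single unit reads all inputs occurring in the forms $s_{jt_i}$ with $i=1,2$ and $j\in O_{t_i}$.
\end{definition}

\begin{proposition}[merge trees from graph decompositions]\label{prop:trees}
Let $H$ be connected with maximum degree $\Delta$. There is a merge tree $T$ with
\begin{enumerate}[label=\upshape(\alph*)]
\item $\wid(T)\le w+1$ and $M(T)\le\Lambda$, if $H$ has pathwidth at most $w$;
\item $\wid(T)\le2w$ and $M(T)\le2\Lambda$, if $H$ has tree-partition width at most $w$;
\item $\wid(T)\le w+1$ and $M(T)\le(1+\log_2(\Delta+1))\Lambda$, if $H$ has treewidth at most $w$.
\end{enumerate}
If $H$ is a tree, the merge tree in {\upshape(b)} with $w=1$ can be chosen local.
\end{proposition}

\begin{proof}
Take a rooted tree decomposition with bags $B_\nu$. The readers of an input $k$ form a clique, so the nodes whose bags contain all of them form a nonempty subtree. Assign $k$ to the top node $\nu(k)$ of this subtree.

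Build $T$ from the bottom up. At a node $\nu$, first join the nonempty trees built for its children, one after another. Call these \emph{child joins}. Then attach the inputs assigned to $\nu$, one at a time.

Suppose that $t$ is created at $\nu$, and that unit $j$ reads $k\in I_t$ and $k'\notin I_t$. The path from $\nu(k)$ to $\nu(k')$ passes through $\nu$, so $j\in B_\nu$. Thus $\wid(T)$ is at most the largest bag size. Attaching input $k$ contributes at most $|W_{jk}|$ to the inner sum for unit $j$ in $M(T)$. Hence all attachments together cost at most $\Lambda$. It remains to count child joins.

(a) A path rooted at one end has no child joins.

(b) Root the tree-partition, and let $B_\nu$ be the union of the parts at $\nu$ and at its parent. A unit $j$ in the part at $\nu$ occurs only in the bags of $\nu$ and its children. So only child joins at $\nu$ contribute for $j$. Charging each to the newly joined child gives a total of at most $R_j$.

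(c) The node $\nu(k)$ is the top node of the subtree of one of the readers of $k$. Grouping the inputs of $j$ by $\nu(k)$ therefore gives at most $\Delta+1$ groups. Each side of a child join contains only whole groups, and we charge the side with fewer of them. Whenever a group is charged, the number of groups in its tree at least doubles. The total for $j$ is thus at most $R_j\log_2(\Delta+1)$.

Finally, let $H$ be a tree with singleton parts, and let $t$ be created at the node of unit $j$. If $t_i$ is a leaf, it is either assigned to $j$ or is the only input assigned to the subtree of a child of $j$. In the second case it is the input shared by that child and $j$, so in both cases $j$ reads it. If $t_i$ is internal, then $O_{t_i}$ contains at most $j$ and its parent, because a unit in a child subtree has all its inputs assigned to that subtree. The inputs of the parent in $I_{t_i}$ are shared with $j$. Hence $T$ is local.
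\end{proof}

The next lemma explains the definition of the cost. It uses heavy paths \cite{ST}.

\begin{lemma}[scales attached to the leaves]\label{lem:scales}
For every merge tree there are numbers $\rho_{jk}>0$, $k\in S_j$, with
\[
\sum_j|c_j|\sum_{k\in S_j}\rho_{jk}=\Lambda+M(T),
\]
such that whenever $r_{jt}>0$, some $k\in I_t\cap S_j$ satisfies $\rho_{jk}\ge r_{jt}$.
\end{lemma}

\begin{proof}
Fix $j$. At each internal node, keep only the edge to one child with the larger value of $r_{jt_i}$. This splits $T$ into downward paths, one ending at each leaf $k$. Let $\rho_{jk}$ be the value of $r_{jt}$ at the top of that path. It is positive exactly when $k\in S_j$, and it dominates $r_{jt}$ along the path. The tops are the root and the discarded children, so $\sum_k\rho_{jk}=R_j+\sum_t\min\{r_{jt_1},r_{jt_2}\}$.
\end{proof}

\section{Assembly of Local Certificates along a Merge Tree}\label{sec:upper}

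We write $\gamma^*$ as a telescoping sum by dynamic programming and then replace each term by a polynomial. This plan goes back to Grimm, Netzer, and Schweighofer \cite{GNS} and was made quantitative in \cite{KMR}. Approximating the value functions separately would lose an error at every node. We instead average the entire identity over one family of random shifts and take its Taylor polynomial. Both operations are linear, so the cancellations remain exact.

For a power series $P=\sum_\eta P_\eta Y^\eta$ and $a\in\{1,2\}$, put $\|P\|_a:=\sum_\eta|P_\eta|a^{|\eta|}$. These norms are submultiplicative. A homogeneous linear form in $u$ is \emph{normalized} if its coefficients have $\ell_1$-norm at most $1$.

\subsection{Elementary certificates}

\begin{lemma}[box and one-unit certificates]\label{lem:elem}
\leavevmode
\begin{enumerate}[label=\upshape(\alph*)]
\item If $y_1,\dots,y_p$ are normalized and $\deg P\le D$, then $\|P\|_1+P(y(u))\in\cone{D+1}$. The certificate uses only the inputs occurring in $y$.
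\item For every unit, $\overline v_j-x_j\in\cone2$. If $\varphi$ is a polynomial of degree at most $2D$ with $|\varphi-\relu|\le\varepsilon$ on $[\underline v_j,\overline v_j]$, then
\[
3\varepsilon\pm(\varphi(v_j)-x_j)\in\cone{D+2}.
\]
These certificates use only $(u_{S_j},x_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $1\pm y_i$ is a nonnegative combination of $1$ and box generators. For a monomial $\mu=y_{i_1}\cdots y_{i_r}$ with $r\le D$, the identities
\begin{gather*}
2(1-y_i^2)=(1-y_i)^2(1+y_i)+(1+y_i)^2(1-y_i),\\
1-\mu^2=\sum_{l=1}^r(y_{i_1}\cdots y_{i_{l-1}})^2(1-y_{i_l}^2),\qquad
2(1\pm\mu)=(1\pm\mu)^2+(1-\mu^2)
\end{gather*}
give $1\pm\mu\in\cone{D+1}$. Now sum over the monomials of $P$.

(b) Drop the index $j$ and put $x':=x-v$. Modulo $xx'$,
\[
\overline v^{\,2}(\overline v-x)\equiv x^2(\overline v-v)+(\overline v-x)^2(\overline v+x).
\]
Since $\overline v-v$ is a nonnegative combination of box generators, $\overline v-x\in\cone2$. Symmetrically, $-\underline v-x'\in\cone2$. Again modulo $xx'$, with a multiple of degree at most $2D$,
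\[
\varphi(v)-x\equiv(\varphi(x)-x)+\varphi(-x')-\varphi(0).
\]
Each of the three terms is at most $\varepsilon$ in absolute value for $x\in[0,\overline v]$ and $x'\in[0,-\underline v]$. Apply (K1) on these two intervals.
\end{proof}

\subsection{Exact certificates for smoothed nonnegative functions}

Let $\psi(t):=a_0(\sin t/t)^3$, where $a_0>0$ is chosen so that $\int\psi^2=1$. By \emph{noise} we mean the sum of two independent real random variables with densities $\psi^2$ and $(1+|t|)^{-3}$. Its first absolute moment $\theta$ is finite.

Squared kernels are a standard source of SOS certificates \cite{FF,GdKV}. The second summand of the noise supplies a positive margin, which absorbs the truncation error completely. Let $\Tay$ denote the Taylor polynomial of degree $2D$ at the origin.

\begin{lemma}[smoothing]\label{lem:smooth}
There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge1$ be real, and let $D\ge C_1pm$ be an integer. Suppose that $G:\R^p\to\R$ satisfies $|G(z)-G(z')|\le\sum_i\lambda_i|z_i-z_i'|$. Put
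\[
\bar G(Y):=\E\,G(mY+\xi),
\]
where $\xi$ has independent noise coordinates. Then $\bar G$ is analytic near the origin, and:
\begin{enumerate}[label=\upshape(\alph*)]
\item $|\Tay\bar G-\bar G|\le\sum_i\lambda_i$ on $[-1,1]^p$;
\item if $G\ge0$ and $y_1,\dots,y_p$ are normalized, then $(\Tay\bar G)(y(u))\in\cone{2D+1}$, using only the inputs occurring in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\kappa(z):=\prod_i(1+|z_i|)^{-3},\quad
\Psi_z(Y):=\prod_i\psi(z_i-mY_i),\quad
g(z):=\int G(z')\kappa(z'-z)\,dz'.
\]
Then $\int\kappa=1$, $\int\Psi_z^2\,dz=1$, and $\bar G=\int g(z)\Psi_z^2\,dz$.

For complex $\zeta$, we have $|\sin\zeta/\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$. Hence
\[
|\psi(t-\zeta)|\le8a_0e^{6|\zeta|}(1+|t|)^{-3}\qquad(t\in\R).
\]
Cauchy's estimate on the circles $|Y_i|=4$ now gives
\begin{equation}\label{eq:Psi}
\|\Psi_z\|_2\le\Gamma\kappa(z),\qquad\Gamma:=2^{C_0pm},
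\end{equation}
with an absolute constant $C_0\ge1$. Set $C_1:=4C_0+2$, so that $2^D\ge4\Gamma^4$.

(a) We have $|g(z)-g(0)|\le\sum_i\lambda_i/\kappa(z)$. By \eqref{eq:Psi}, the integral for $\bar G$ converges in $\|\cdot\|_2$, and $\|\bar G-g(0)\|_2\le\Gamma^2\sum_i\lambda_i$. This proves analyticity and gives
\[
\|\bar G-\Tay\bar G\|_1\le2^{-2D}\Gamma^2\sum_i\lambda_i\le\sum_i\lambda_i.
\]

(b) The inequalities $\kappa(z')\kappa(z)\le\kappa(z'-z)\le\kappa(z')/\kappa(z)$ imply
\[
g(0)\kappa\le g\le g(0)/\kappa.
\]
If $g(0)=0$, there is nothing to prove. Otherwise scale $G$ so that $g(0)=1$. Put $\varepsilon:=\Gamma^{-2}$ and $h:=g-2\varepsilon+\varepsilon^2/\kappa$. Since $\kappa+\varepsilon^2/\kappa\ge2\varepsilon$, we have $0\le h\le2/\kappa$.

Let $P_z$ be the Taylor polynomial of $\Psi_z$ of degree $D$. Then
\[
\Tay\bar G=\int hP_z^2\,dz+2\varepsilon+\mathcal E,\qquad
\mathcal E:=\int h\,\Tay(\Psi_z^2-P_z^2)\,dz-\varepsilon^2\int\frac{\Tay(\Psi_z^2)}{\kappa}\,dz.
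\]
The integral $\int hP_z^2\,dz$ has a finite positive semidefinite Gram matrix, so it is SOS. By \eqref{eq:Psi},
\[
\|\Psi_z^2-P_z^2\|_1\le\|\Psi_z-P_z\|_1\,\|\Psi_z+P_z\|_1\le2^{1-D}\Gamma^2\kappa(z)^2.
\]
Therefore $\|\mathcal E\|_1\le2^{2-D}\Gamma^2+\varepsilon^2\Gamma^2\le2\varepsilon$. Lemma~\ref{lem:elem}(a), applied to $\mathcal E$, completes the proof.
\end{proof}

\subsection{Assembly of the global certificate}

\begin{proposition}[gap bound from a merge tree]\label{prop:assembly}
There is an absolute constant $C_2$ such that, for every merge tree $T$ and every $\omega\ge2$,
\[
\gamma^{(\omega)}-\gamma^*\le\min\Bigl\{2\Lambda,\ C_2\frac{\wid(T)}{\omega}\bigl(\Lambda+M(T)\bigr)\Bigr\}.
\]
If $T$ is local, the same bound holds for $\gamma_{\rm one}^{(\omega)}$.
\end{proposition}

\begin{proof}
Assume $d_0=0$, and write $c_j^\pm:=\max\{\pm c_j,0\}$. Lemma~\ref{lem:elem}(b) gives $\gamma_{\rm one}^{(2)}\le\sum_k|d_k|+\sum_jc_j^+\overline v_j$. Evaluating at a maximizer of $d^\top u$ gives $\gamma^*\ge\sum_k|d_k|-\sum_jc_j^-\overline v_j$. Since $\overline v_j<2R_j$, the gap is at most $2\Lambda$.

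Put $D:=\lfloor(\omega-1)/2\rfloor$ and $m:=D/(2C_1\wid(T))$. If $m<1$, then $\omega\le6C_1\wid(T)$, and the bound $2\Lambda$ suffices. So assume $m\ge1$. Then $1/m\le8C_1\wid(T)/\omega$. We may also assume that the root is internal, by adding an input with zero coefficients if $n=1$.

\emph{Step 1: dynamic programming.}
Let $J_t$ be the set of units that read an input of $I_t$ but are not in $O_t$. Such units read only inputs of $I_t$. For $z\in\R^{O_t}$, define
\[
V_t(z):=\max_{u'\in[-1,1]^{I_t}}\Bigl\{\sum_{k\in I_t}d_ku'_k+\sum_{j\in J_t}c_j\relu(v_j(u'))-\sum_{j\in O_t}|c_j|\,|z_j-s_{jt}(u')|\Bigr\}.
\]
This function is $|c_j|$-Lipschitz in $z_j$, and at the root it equals $\gamma^*$.

For internal $t$, put $A_t:=(O_{t_1}\cup O_{t_2})\setminus O_t$. Then $J_t=J_{t_1}\sqcup J_{t_2}\sqcup A_t$, and every unit lies in exactly one $A_t$. Extending $z\in\R^{O_{t_1}}$ and $z'\in\R^{O_{t_2}}$ by zeros, set
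\[
G_t(z,z'):=V_t\bigl((z+z')_{O_t}\bigr)-V_{t_1}(z)-V_{t_2}(z')-\sum_{j\in A_t}c_j\relu(z_j+z_j'+b_j).
\]

We claim that $G_t\ge0$ everywhere. Let $u'$ concatenate maximizers for $V_{t_1}(z)$ and $V_{t_2}(z')$. A unit that lies in only one of $O_{t_1},O_{t_2}$ reads no input below the other child. So, for each $j\in O_{t_1}\cup O_{t_2}$, the penalties at the two children sum to at least $|c_j|\,|z_j+z'_j-s_{jt}(u')|$. For $j\in A_t$, we also have
\[
c_j\relu(z_j+z'_j+b_j)-|c_j|\,|z_j+z'_j-s_{jt}(u')|\le c_j\relu(v_j(u')).
\]
Using $u'$ in the maximum that defines $V_t$ proves the claim.

For arbitrary reals $z_{jk}$, $k\in S_j$, let $z^t:=(\sum_{k\in I_t\cap S_j}z_{jk})_{j\in O_t}$. Telescoping gives
\begin{equation}\label{eq:telescope}
\gamma^*=\sum_{t\text{ internal}}G_t(z^{t_1},z^{t_2})+\sum_kV_k(z^k)+\sum_jc_j\relu\Bigl(\sum_{k\in S_j}z_{jk}+b_j\Bigr).
\end{equation}

\emph{Step 2: averaging.}
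Take $\rho_{jk}$ from Lemma~\ref{lem:scales} and independent noise variables $\xi_{jk}$. Substitute
\[
z_{jk}=W_{jk}u_k+\rho_{jk}\xi_{jk}/m
\]
in \eqref{eq:telescope}, take expectations, and apply $\Tay$ in the variables $u$. Note that $\Tay$ commutes with homogeneous linear substitutions. There are three kinds of terms.

\emph{Internal nodes.} The function $G_t$ has at most $2\wid(T)$ scalar arguments, and they contain disjoint sets of noise variables. For the argument indexed by $j\in O_{t_i}$, choose $k\in I_{t_i}\cap S_j$ with $\rho_{jk}\ge r_{jt_i}$. That argument equals
\[
\frac{\rho_{jk}}m\Bigl(m\,\frac{s_{jt_i}(u)}{\rho_{jk}}+\xi_{jk}\Bigr)+\text{(other noise terms)},
\]
and the form $s_{jt_i}/\rho_{jk}$ is normalized. Averaging first over the other noise terms leaves a nonnegative Lipschitz function. By Lemma~\ref{lem:smooth}(b),
\begin{equation}\label{eq:c1}
\Tay\,\E\,G_t\in\cone{2D+1}.
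\end{equation}

\emph{Leaves.} For $|u_k|\le1$, choosing $u'_k=u_k$ gives
\[
\E\,V_k(z^k)\ge d_ku_k-\frac\theta m\sum_{j\in O_k}|c_j|\rho_{jk}.
\]
The forms $W_{jk}u_k/\rho_{jk}$ are normalized. Lemma~\ref{lem:smooth}(a) with $\lambda_j=|c_j|\rho_{jk}/m$, followed by (K1), yields
\begin{equation}\label{eq:c2}
\Tay\,\E\,V_k-d_ku_k+\frac{\theta+1}m\sum_{j\in O_k}|c_j|\rho_{jk}\in\cone{D+1}.
\end{equation}

\emph{Units.} Put $\rho_j:=\sum_k\rho_{jk}$. The averaged ReLU term of unit $j$ is a function of $v_j$ that lies within $\theta\rho_j/m$ of $\relu(v_j)$. Some $k$ has $\rho_{jk}\ge R_j$. Average over the other noise terms, and apply Lemma~\ref{lem:smooth}(a) with the form $(v_j-b_j)/\rho_{jk}$. The Taylor polynomial is then a polynomial $\varphi_j(v_j)$ within $(\theta+1)\rho_j/m$ of $\relu(v_j)$ on $[\underline v_j,\overline v_j]$. By Lemma~\ref{lem:elem}(b),
\begin{equation}\label{eq:c3}
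c_j(\varphi_j(v_j)-x_j)+\frac{3(\theta+1)}m|c_j|\rho_j\in\cone{D+2}.
\end{equation}

\emph{Step 3: summation.}
All three orders are at most $2D+1\le\omega$. Adding \eqref{eq:c1}--\eqref{eq:c3} and using \eqref{eq:telescope}, we obtain
\[
\gamma^*+\frac{4(\theta+1)}m\bigl(\Lambda+M(T)\bigr)-F\in\cone\omega.
\]
If $T$ is local, each of \eqref{eq:c1}--\eqref{eq:c3} uses the variables of a single unit.
\end{proof}

\section{Lower Bounds with Regular Rank-One Edges and the Main Theorem}\label{sec:lower}

We proceed in three steps. We first encode linear equations on the Boolean cube as a network. We then factor the knapsack moment matrix with control of degrees. Finally, we use this factorization to attach a knapsack equation to every equation of a parity system.

\subsection{From Boolean linear equations to networks}

Let $e_\ell(\sigma)=a_{\ell0}+\sum_{k=1}^na_{\ell k}\sigma_k$ be finitely many affine functions with $|a_{\ell0}|<\sum_{k\ge1}|a_{\ell k}|$. Put
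\[
\lambda_k:=\sum_\ell|a_{\ell k}|,\qquad\lambda:=\sum_{k=1}^n\lambda_k,\qquad
\delta:=\min_{\sigma\in\{\pm1\}^n}\sum_\ell|e_\ell(\sigma)|.
\]
Since $|v|=2\relu(v)-v$, the maximization of
\begin{equation}\label{eq:net}
\sum_k\lambda_k|\sigma_k+2\sigma_k'|-\sum_\ell|e_\ell(\sigma)|
\quad\text{over}\quad(\sigma,\sigma')\in[-1,1]^{2n}
\end{equation}
is an instance of \eqref{eq:problem}. It has \emph{bit units} $v_k=\sigma_k+2\sigma'_k$ and \emph{equation units} $v_\ell=e_\ell$, and its path norm is $\Lambda=6\lambda+2\lambda=8\lambda$.

The bit units are pairwise nonadjacent, so the equation units form a vertex cover. An edge at a bit unit has one shared input, and \eqref{eq:regular} reads $1<2$ at that unit. The affine part of the objective is a combination of the pre-activations, which is the analogue of the reduced-objective condition of \cite{AKY}.

\begin{lemma}[transfer of a pseudo-expectation]\label{lem:transfer}
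For \eqref{eq:net}, we have $\gamma^*=3\lambda-\delta$. If a pseudo-expectation $L$ of level $3\omega$ satisfies $L(e_\ell^2)=0$ for all $\ell$, then $\gamma_+^{(\omega)}\ge3\lambda$. Consequently,
\[
\gamma_+^{(\omega)}-\gamma^*\ge\frac{\delta}{8\lambda}\,\Lambda.
\]
\end{lemma}

\begin{proof}
We have $|\sigma_k+2\sigma'_k|\le3-(1-|\sigma_k|)$. Rounding $\sigma$ to a nearest vertex changes $\sum_\ell|e_\ell|$ by at most $\sum_k\lambda_k(1-|\sigma_k|)$. Hence $\gamma^*\le3\lambda-\delta$. Equality holds at a vertex that attains $\delta$, with $\sigma'=\sigma$.

Now take a strengthened certificate for $\gamma-F$ and substitute
\[
\sigma'_k=\sigma_k,\qquad x_k=\tfrac32(1+\sigma_k),\qquad x_\ell=0,\qquad\sigma\in\{\pm1\}^n.
\]
All complementarity terms vanish, and $F$ becomes $3\lambda+\sum_\ell e_\ell$. By \eqref{eq:CS}, $L(e_\ell P)=0$ whenever $\deg P\le3\omega$. So $L(\gamma-F)=\gamma-3\lambda$, and it suffices to show that $L$ is nonnegative on each remaining term.

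Each generator becomes $0$, or $-e_\ell$, or a positive multiple of $1\pm\sigma_k=\frac12(1\pm\sigma_k)^2$. Consider a square times a product of generators, possibly empty. It becomes either the square of a function of degree at most $2\omega$, or some $e_\ell$ times a function of degree at most $2\omega$. In both cases its value under $L$ is nonnegative.

Next consider $P^2g$, where $g$ is a nonconstant valid affine function involving a set $J$ of at most $\omega$ units. Then $\deg P\le\omega-1$. Fix an assignment $\eta$ of signs to the $\sigma_k$ whose bit units lie in $J$. Consider the points of $[-1,1]^n$ that agree with $\eta$ and satisfy $e_\ell=0$ for all equation units in $J$. At these points the substituted values of $x_J$ are the true ReLU outputs, so $g\ge0$ there.

By Farkas' lemma, on the face given by $\eta$, the function $g$ is a nonnegative combination of $1$ and the $1\pm\sigma_k$, plus a linear combination of the $e_\ell$. This also holds if the set of points is empty, because $-1$ then has such a representation and the box is bounded.

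Multiply this representation by $P^2\mathbf 1_\eta$, where the indicator $\mathbf 1_\eta=\mathbf 1_\eta^2$ has degree at most $\omega$, and sum over $\eta$. This expresses $P^2g$ through squares of functions of degree at most $2\omega$ and multiples of the $e_\ell$ with cofactors of degree at most $3\omega$. Hence $L(P^2g)\ge0$.
\end{proof}

\subsection{A graded factorization of the knapsack moment matrix}

Fix an integer $Q\ge2$, and write $s^{\underline i}:=s(s-1)\cdots(s-i+1)$. Define
\[
\mu_i(s):=\frac{s^{\underline i}}{Q^{\underline i}}\quad(0\le i\le Q),\qquad
\pi_i(s):=\frac{s^{\underline i}(Q-s)^{\underline i}}{Q^{\underline{2i}}}\quad(0\le i\le Q/2).
\]
For $z\in\{0,1\}^Q$, put $z_A:=\prod_{k\in A}z_k$ and $|z|:=\sum_kz_k$. Grigoriev's functional \cite{GriKnap} is given by $\E_s[z_A]:=\mu_{|A|}(s)$. For $s\in\{0,\dots,Q\}$, it is the average over the slice $|z|=s$. For every real $s$, we have $\E_s|z|=s$ and $\E_s|z|^2=s+s(s-1)$. Hence
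\begin{equation}\label{eq:var}
\E_s\bigl[(|z|-s)^2\bigr]=0.
\end{equation}

The following is a form of Blekherman's decomposition; see \cite{LPWY,FM}. We include a proof because we need the degree bounds for all set sizes.

\begin{lemma}[graded factorization]\label{lem:gram}
There are vectors $U_{A,i}(s)$ of polynomials of degree at most $|A|-i$, equal to zero for $i>|A|$, such that
\begin{equation}\label{eq:gram}
\mu_{|A\cup B|}(s)=\sum_{0\le i\le Q/2}\pi_i(s)\,\langle U_{A,i}(s),U_{B,i}(s)\rangle
\end{equation}
for all $A,B\subseteq\{1,\dots,Q\}$ and all $s\in\{0,\dots,Q\}$.
\end{lemma}

\begin{proof}
For $i\le Q/2$, let $\mathcal H_i$ consist of the forms $h=\sum_{|A|=i}h_Az_A$ with $\sum_{A\supseteq X}h_A=0$ for all $|X|=i-1$. Then $\dim\mathcal H_i\ge\binom Qi-\binom Q{i-1}$. Summing the defining equations shows that they hold for all $|X|<i$.

Let $h\in\mathcal H_i$ and $X\subseteq B$. By inclusion--exclusion, $\sum_{A:\,A\cap B=X}h_A$ equals $0$ if $|B|<i$, and equals $(-1)^{i-|X|}h_B$ if $|B|=i$. Thus $\E_s[hz_B]=0$ for $|B|<i$. For $|B|=i$,
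\begin{align*}
\E_s[hz_B]&=h_B\sum_{l=0}^i(-1)^l\binom il\mu_{i+l}(s)\\
&=h_B\,\E_s[z_1\cdots z_i(1-z_{i+1})\cdots(1-z_{2i})]=h_B\,\pi_i(s).
\end{align*}
Choose bases $(h_{i\nu})_\nu$ of the spaces $\mathcal H_i$ with orthonormal coefficient vectors. On every slice, all the $h_{i\nu}$ are then pairwise orthogonal, and $\E_s[h_{i\nu}^2]=\pi_i(s)$.

Since $\pi_i$ is positive at the $Q-2i+1$ integers in $[i,Q-i]$, the functions $|z|^lh_{i\nu}$ with $0\le l\le Q-2i$ are linearly independent. For $D\le Q$, the number of them with $i+l\le D$ is
\[
\sum_{k\le D}\ \sum_{i\le\min\{k,Q-k\}}\dim\mathcal H_i\ \ge\ \sum_{k\le D}\binom Qk.
\]
They therefore span the functions of degree at most $D$. So $z_A=\sum_{i,\nu}U_{A,i,\nu}(|z|)\,h_{i\nu}$ with $\deg U_{A,i,\nu}\le|A|-i$. Evaluating $\E_s[z_Az_B]$ gives \eqref{eq:gram}.
\end{proof}

For stars, Grigoriev's functional can be used directly.

\begin{proposition}[stars]\label{prop:star}
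For every $\omega\ge2$, there is a network whose graph is a star with $6\omega+1$ regular rank-one edges and for which
\[
\gamma_+^{(\omega)}-\gamma^*\ge\frac{\Lambda}{48\omega+8}>0.
\]
\end{proposition}

\begin{proof}
Let $Q=6\omega+1$, and use \eqref{eq:net} with the single function $e=\sum_{k=1}^Q\sigma_k$. Then $\lambda=Q$ and $\delta=1$. At the center, \eqref{eq:regular} reads $1<Q-1$.

Put $z_k=(1-\sigma_k)/2$ and $L=\E_{Q/2}$. By \eqref{eq:var}, $L(e^2)=0$. If $|A|,|B|\le(Q-1)/2$, both sides of \eqref{eq:gram} have degree less than $Q$ in $s$, so they also agree at $s=Q/2$. Since $\pi_i(Q/2)\ge0$, the functional $L$ has level $(Q-1)/2=3\omega$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Composition of parity and knapsack equations}

We replace each variable in (K2) by the parity of $q$ bits, a standard substitution in proof complexity \cite{BS}. We then express each parity equation as one linear equation with $4q$ slack bits.

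The difficulty is that the required level is proportional to $Nq$. A polynomial of that degree can read many slack blocks in full, and on a full block $\E_s$ is positive only for integer $s$. Lemma~\ref{lem:gram} resolves this. Integrality is needed only for the components with $i>q$, and their degree is already large enough to pay for computing the parity.

\begin{proposition}[the two degrees multiply]\label{prop:product}
Let $N\ge N_0$, $\omega\ge2$, and $q:=\lceil36\omega/(\alpha N)\rceil$. There is a network with $O(Nq)$ units, only regular rank-one edges, and a vertex cover of size $\beta N$, such that
\[
\gamma_+^{(\omega)}-\gamma^*\ge\frac{\Lambda}{132\,q}>0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the network.}
Take the system in (K2). Introduce bits $\sigma\in\{\pm1\}^{N\times q}$, and let $y_i$ be the product of row $i$. Let $n_\ell(\sigma)$ count the entries $-1$ in the three rows indexed by $X_\ell$. The affine function
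\[
s_\ell(\sigma):=q+\frac{n_\ell(\sigma)+\epsilon_\ell}2
\]
takes values in $[q,3q]$. It is an integer if equation $\ell$ holds, and half an odd integer otherwise.

Set $Q:=4q$. For each $\ell$, introduce slack bits $\tau^\ell\in\{\pm1\}^Q$, and put $z^\ell_k:=(1-\tau^\ell_k)/2$. Apply \eqref{eq:net} to all the bits $(\sigma,\tau)$, with
\[
e_\ell:=4\bigl(|z^\ell|-s_\ell(\sigma)\bigr)
=\sum_{i\in X_\ell}\sum_{k=1}^q\sigma_{ik}-2\sum_{k=1}^Q\tau_k^\ell+q-2\epsilon_\ell.
\]
A violated parity equation forces $|e_\ell|\ge2$. Hence $\delta\ge2\beta N/3$, while $\lambda=11q\beta N$. This gives $\delta/(8\lambda)\ge1/(132q)$.

Two equation units have weight $1$ on all their shared inputs, so every edge has rank one. At an equation unit, the shared weight of any edge is at most $3q$, the bias is at most $q$ in absolute value, and the remaining weight is at least $8q$. Thus \eqref{eq:regular} holds. It remains to construct the functional required by Lemma~\ref{lem:transfer}.

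\emph{Step 2: a functional on the bits $\sigma$.}
If a multilinear monomial in $\sigma$ is a product of complete rows, it is a monomial in $y$, and we let $L_1$ agree with $L_0$ on it. Let $L_1$ vanish on all other monomials. We claim that $L_1$ has level
\[
D_1:=\alpha Nq/2\ge\max\{18\omega,3q\}.
\]
Call two monomials equivalent if their product is a monomial in $y$. Grouping by classes, we can write a function of degree at most $D_1$ as $P=\sum_\nu M_\nu P_\nu(y)$. Here the $M_\nu$ are inequivalent monomials of degree at most $D_1$, and $\deg_yP_\nu\le2D_1/q=\alpha N$. So $L_1(P^2)=\sum_\nu L_0(P_\nu^2)\ge0$, as claimed.

Let $\chi_\ell$ be the indicator that equation $\ell$ is violated. It has degree $3q\le D_1$, and $L_1(\chi_\ell^2)=L_1(\chi_\ell)=0$. If $g$ vanishes wherever equation $\ell$ holds, then $g=g\chi_\ell$. By \eqref{eq:CS},
\begin{equation}\label{eq:vanish}
L_1(g)=0\quad\text{if $\deg g\le D_1$ and $g$ vanishes wherever equation $\ell$ holds.}
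\end{equation}

\emph{Step 3: extension to the slack bits.}
For a tuple $\mathbf A=(A_\ell)_\ell$ of subsets of $\{1,\dots,Q\}$, put $z_{\mathbf A}:=\prod_\ell z^\ell_{A_\ell}$. Define
\[
L\bigl(g(\sigma)z_{\mathbf A}\bigr):=L_1\Bigl(g\prod_\ell\mu_{|A_\ell|}(s_\ell)\Bigr).
\]
Then $L(1)=1$, and $L(e_\ell^2)=0$ by \eqref{eq:var}.

\emph{Step 4: factorization of one block.}
For every $\ell$ and $0\le i\le Q/2$, we construct a vector $\Theta_{\ell i}(\sigma)$ of functions of degree at most $3i$ such that
\[
\pi_i(s_\ell)=\langle\Theta_{\ell i},\Theta_{\ell i}\rangle\quad\text{wherever equation $\ell$ holds.}
\]
If $i\le q$, the $2i$ affine factors of $\pi_i(s_\ell)$ are nonnegative on the whole cube, because $q\le s_\ell\le Q-q$. Each factor is a nonnegative combination of $1$ and functions $1\pm\sigma_{i'k}$. On the cube it is therefore a sum of squares of affine functions. Multiplying these representations gives $\Theta_{\ell i}$ of degree at most $2i$.

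If $i>q$, let $\Theta_{\ell i}$ equal $\sqrt{\pi_i(s_\ell)}$ where equation $\ell$ holds, and $0$ elsewhere. The root is real because $s_\ell$ is an integer in $[0,Q]$ at those points. This function depends on only $3q$ bits, so its degree is at most $3q<3i$.

Now set
\[
\Phi^\ell_A:=\bigoplus_i\Theta_{\ell i}\otimes U_{A,i}(s_\ell).
\]
Its entries have degree at most $3|A|$. By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:Phi}
\mu_{|A\cup B|}(s_\ell)=\langle\Phi_A^\ell,\Phi_B^\ell\rangle\quad\text{wherever equation $\ell$ holds.}
\end{equation}

\emph{Step 5: positivity.}
Let $P=\sum_{\mathbf A}g_{\mathbf A}(\sigma)z_{\mathbf A}$ have degree at most $3\omega$. Then $\deg g_{\mathbf A}+\sum_\ell|A_\ell|\le3\omega$ for every nonzero term. By definition,
\[
L(P^2)=\sum_{\mathbf A,\mathbf B}L_1\Bigl(g_{\mathbf A}g_{\mathbf B}\prod_\ell\mu_{|A_\ell\cup B_\ell|}(s_\ell)\Bigr).
\]
Replace the factors by $\langle\Phi^\ell_{A_\ell},\Phi^\ell_{B_\ell}\rangle$, one index $\ell$ at a time. Both the old and the new factor have degree at most $3(|A_\ell|+|B_\ell|)$. Each replacement therefore changes the argument of $L_1$ by a function of degree at most $18\omega\le D_1$. By \eqref{eq:Phi} and \eqref{eq:vanish}, the value does not change. Hence
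\[
L(P^2)=L_1(\langle\Xi,\Xi\rangle),\qquad
\Xi:=\sum_{\mathbf A}g_{\mathbf A}\bigotimes_\ell\Phi^\ell_{A_\ell}.
\]
The entries of $\Xi$ have degree at most $9\omega\le D_1$, so $L(P^2)\ge0$. Thus $L$ has level $3\omega$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[sharp worst-case gap]\label{thm:main}
There is an absolute constant $C\ge1$ such that the following statements hold for problem \eqref{eq:problem} and all integers $w\ge1$, $\omega\ge2$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Some network with at most $C(w+\omega)$ units satisfies
\[
\gamma_+^{(\omega)}-\gamma^*\ge C^{-1}\min\{1,w/\omega\}\,\Lambda>0.
\]
All its edges are regular rank-one, and $H$ has a vertex cover of size at most $w$. In particular, the tree-partition width, pathwidth, and treewidth of $H$ are at most $w$. For $w=1$, the graph is a star.
\item If $H$ has tree-partition width or pathwidth at most $w$, then
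\[
\gamma_{\rm sp}^{(\omega)}-\gamma^*\le C\min\{1,w/\omega\}\,\Lambda.
\]
If $H$ is a forest, then also $\gamma_{\rm one}^{(\omega)}-\gamma^*\le C\Lambda/\omega$.
\item If $H$ has treewidth at most $w$ and maximum degree $\Delta$, then
\[
\gamma_{\rm sp}^{(\omega)}-\gamma^*\le C\,\frac{w\log_2(\Delta+2)}\omega\,\Lambda.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $w\le\beta N_0$, use Proposition~\ref{prop:star}. Otherwise use Proposition~\ref{prop:product} with $N=\lfloor w/\beta\rfloor\ge w/(2\beta)$. Then $q\le1+72\beta\omega/(\alpha w)$ and $Nq=O(w+\omega)$, which gives the stated gap and size.

For a tree-partition, take the vertex cover as the central part and the other vertices as singleton leaves. For a path decomposition, take the bags formed by the cover and one further vertex.

(ii), (iii) Apply Propositions~\ref{prop:trees} and~\ref{prop:assembly} to each connected component. Different components share no variables, so their optimal values, path norms, and certificates add.
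\end{proof}

By \eqref{eq:chain}, parts (i) and (ii) prove \eqref{eq:headline} for each of $\gamma_+^{(\omega)}$, $\gamma^{(\omega)}$, and $\gamma^{(\omega)}_{\rm sp}$. For $0<\varepsilon<1/C$, the least order that guarantees a gap of at most $\varepsilon\Lambda$ on either class in (ii) is therefore $\Theta(w/\varepsilon)$.

\section{Conclusion and Future Work}\label{sec:concl}

For one-layer ReLU networks over a box with tree-partition width or pathwidth at most $w$, the worst-case SOS gap is $\Theta(\min\{1,w/\omega\})$ times the path norm. Restricting to regular rank-one edges improves it by at most a constant factor. The same is true of adding products of constraints and hulls of $\omega$ units. On forests, no fixed order is tight, and overlapping one-unit blocks have the same worst-case rate as the dense relaxation.

Two questions remain. We do not know whether the factor $\log(\Delta+2)$ is needed for treewidth. Also, our lower-bound networks have vertices of large degree, so the optimal rate for forests of bounded degree is not determined here.

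\begin{thebibliography}{99}\small

\bibitem{Anderson} R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, and J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. \emph{Math. Program.} 183, 2020.

\bibitem{AKY0} G. Azuma, S. Kim, and M. Yamashita. Tight semidefinite relaxations for verifying robustness of neural networks. arXiv:2504.09934.

\bibitem{AKY} G. Azuma, S. Kim, and M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013.

\bibitem{BS} E. Ben-Sasson. Size-space tradeoffs for resolution. \emph{SIAM J. Comput.} 38, 2009.

\bibitem{BM} D. Bienstock and G. Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.

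\bibitem{FM} Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175, 2019.

\bibitem{GdKV} S. Gribling, E. de Klerk, and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.

\bibitem{GriKnap} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.

\bibitem{GriPar} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.

\bibitem{GNS} D. Grimm, T. Netzer, and M. Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.} 89, 2007.

\bibitem{KMR} M. Korda, V. Magron, and R. R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824.

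\bibitem{Lasserre} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{LPWY} T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. \emph{CCC}, 2016. arXiv:1601.02311.

\bibitem{Newton} M. Newton and A. Papachristodoulou. Sparse polynomial optimisation for neural network verification. \emph{Automatica} 157, 2023.

\bibitem{NTS} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

\bibitem{PR} V. Powers and B. Reznick. Polynomials that are positive on an interval. \emph{Trans. Amer. Math. Soc.} 352, 2000.

\bibitem{RSL} A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2018.

\bibitem{Salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. \emph{NeurIPS}, 2019.

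\bibitem{SS} H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. \emph{Math. Oper. Res.} 25, 2000.

\bibitem{Sch} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.

\bibitem{Singh} G. Singh, R. Ganvir, M. P\"uschel, and M. Vechev. Beyond the single neuron convex barrier for neural network certification. \emph{NeurIPS}, 2019.

\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.

\bibitem{Optimal} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

\bibitem{WJ} M. J. Wainwright and M. I. Jordan. Treewidth-based conditions for exactness of the Sherali--Adams and Lasserre relaxations. Technical Report 671, UC Berkeley, 2004.

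\bibitem{Zhang} R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix
\section{A Six-Unit Example at Order 2}\label{app}

\subsection{The network and its graph}

Consider the maximization of
\[
\sum_{k=1}^5|\sigma_k+2\sigma_k'|-\Bigl|\sum_{k=1}^5\sigma_k\Bigr|\quad\text{over}\quad[-1,1]^{10}.
\]
The graph is a star with five regular rank-one edges, and its center has pre-activation $v_0=\sum_k\sigma_k$. We have $\Lambda=40$, and $\gamma^*=14$ by Lemma~\ref{lem:transfer}. Join each $\sigma_k$ with $\sigma_k'$, and then join the five pairs in turn. This gives a merge tree of width $2$ and cost $18$.

\subsection{The value of the order-2 relaxation}

The functional $L=\E_{5/2}$ has level $2$, by the proof of Proposition~\ref{prop:star}. For distinct indices, it gives
\[
L(\sigma_i\sigma_j)=-\tfrac14,\qquad L(\sigma_i\sigma_j\sigma_k\sigma_l)=\tfrac38.
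\]
Under the substitution in Lemma~\ref{lem:transfer}, each term of an order-$2$ certificate becomes either the square of a function of degree at most $2$, or $v_0$ times such a function. Hence $\gamma^{(2)}\ge15$.

For the reverse inequality, put $a_k:=2x_k-v_k$. Then
\begin{align*}
15-F&=x_0+(x_0-v_0)+\sum_{k=1}^5(3-a_k),\\
6(3-a_k)&=(3-a_k)^2+(9-v_k^2)-4x_k(x_k-v_k).
\end{align*}
The first identity in the proof of Lemma~\ref{lem:elem}, with $y=v_k/3$, shows that $9-v_k^2\in\cone2$. Therefore $\gamma^{(2)}=\gamma_{\rm sp}^{(2)}=15$, while $\gamma^*=14$.

\end{document}
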